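\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Kb}{\overline{\mathcal K}}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Uniform Spectral Bounds for the Current-Set
Preconditioner in Box-Constrained Elliptic Optimal Control with Random
Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semismooth Newton systems of a box-constrained elliptic control
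problem with random diffusion. Li, Onwunta and Wang proved that their
current-set preconditioner confines the spectrum of these systems to an interval
that does not depend on the mesh, the stochastic space, the regularization
parameter or the active set. We give a simpler proof under the same hypotheses.
After the matrices are inverted, the essential assertion is that two finite
element solutions with the same load have comparable $L^2$ norms. One test
function compares either solution with the other multiplied by the ratio of the
coefficients, so a single estimate gives both ends of the spectrum. No
eigenvector calculation and no estimate in a discrete dual norm is needed. The
argument also removes a factor $3$ from the original constants, which makes them
sharp when the coefficient ratio is constant in space.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal control problems for partial differential equations with pointwise
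control bounds are commonly solved by semismooth Newton methods~\cite{HIK}. Each
step requires the solution of a linear system that depends on the current active
set. When the diffusion coefficient is random and a stochastic Galerkin (SG)
discretization is used, this system also couples the stochastic modes, and its
size makes preconditioning essential.

For the state equation alone, the SG stiffness matrix $\K$ can be preconditioned
by the stiffness matrix $\Kb$ of the mean coefficient; see Powell and
Elman~\cite{PE}. Benner, Onwunta and Stoll~\cite{BOS} used mean-based
approximations in control problems without bounds. In control problems the
relevant matrix is $\K\M^{-1}\K$, where $\M$ is the mass matrix. Squaring does
not preserve matrix inequalities, so spectral equivalence of $\K$ and $\Kb$ is
no longer enough. What is required is norm equivalence in the sense of Faber,
Manteuffel and Parter~\cite{FMP}. For deterministic elliptic operators, the
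corresponding $L^2$ condition numbers were studied in~\cite{MP} under $H^2$
regularity and in~\cite{GMP} without it.

Li, Onwunta and Wang~\cite{LOW} treat control bounds and random coefficients
together. They apply a semismooth Newton method to the Fenchel dual and introduce
a current-set preconditioner $P_W$ for its Jacobian $J$. Their main result
\cite[Theorem~5.7 and Corollary~5.8]{LOW} is an explicit equivalence between
$\K\M^{-1}\K$ and $\Kb\M^{-1}\Kb$, and with it a uniform enclosure of the
spectrum of $P_W^{-1}J$. The mean coefficient may be rough and the fluctuation
need not be small. Their proof, the only one we know of, compares the two
\emph{loads} $\K\mathbf v$ and $\Kb\mathbf v$ of one vector. It rests on a
splitting of $\K$ and on three lemmas, which supply the spectral data of the
reference matrices and five estimates involving the $\M^{-1}$ norm.

In this paper, we compare the two \emph{solutions} of one load. Solutions are
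functions, so the coefficient acts on them pointwise and they are measured in the
ordinary $L^2$ norm. If $\K\mathbf y=\Kb\bar{\mathbf y}$ and $A$ is the
matrix-valued ratio of the full coefficient to the mean, we show that
\[
 \norm{\bar y-Ay}\le q_h\norm{y},
\]
where $q_h$ is the constant of~\cite{LOW} that measures the spatial variation of
$A$. This gives the upper bound, and exchanging the two coefficients gives the
lower bound.

The tools are classical. We take the nodal averages of $A$ from~\cite{LOW}.
Testing with a nodewise product is the superapproximation device of Nitsche and
Schatz~\cite{NS}, also known as the discrete commutator property~\cite{Ber}, and
the energy step is that of the C\'ea and Strang lemmas~\cite{Cia}. Passing
between norm equivalence of operators and of their inverses is familiar
from~\cite{FMP,MP}. The view of a preconditioned diffusion operator as
approximate multiplication by its coefficient also underlies the eigenvalue
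localization of Gergelits et al.~\cite{GMNS}. We use no result of these works:
beyond elementary linear algebra and calculus, the proof needs only the
Poincar\'e inequality.

Section~\ref{sec:problem} recalls the setting and the bounds of~\cite{LOW}.
Section~\ref{sec:bounds} contains the proof and relates it to the original one.
Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion}
concludes.

\section{Problem formulation and the Newton system}\label{sec:problem}

\subsection{The current-set preconditioner}

The control problem is to minimize
$\frac12\E\norm{y-y_d}_{L^2(D)}^2+\frac\gamma2\E\norm{u}_{L^2(D)}^2$, with
$\gamma>0$, subject to
\[
 -\nabla\cdot(\kappa\nabla y)=u\ \text{ in }D,\qquad
 y=0\ \text{ on }\partial D,\qquad a\le u\le b,
\]
where $\kappa(x,\xi)=\kappa_0(x)+\sum_{\ell=1}^{N_K-1}\kappa_\ell(x)\zeta_\ell(\xi)$.
It is discretized with finite elements in $x$ and orthonormal polynomials
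$\psi_1,\dots,\psi_{n_P}$ in $\xi$. The Jacobian of the discrete dual equation
and the current-set preconditioner are \cite[(5.5)]{LOW}
\begin{equation}\label{eq:JP}
 J=H+\gamma^{-1}\N,\quad P_W=H_0+\gamma^{-1}\N,\qquad
 H=\K\M^{-1}\K,\quad H_0=\Kb\M^{-1}\Kb.
\end{equation}
The active set enters only through the symmetric positive semidefinite matrix
$\N$, called $C_D$ in~\cite{LOW}. We allow $\N$ to be any such matrix. The
matrices $\M$, $\K$ and $\Kb$ are specified next.

\subsection{Local assembly and the bounds to be proved}

Let $D$ be a square of side $L$, divided into $n_e\times n_e$ equal square
elements with $n_e\ge2$, so that $h=L/n_e\le L/2$. Let $\phi_i$ be the bilinear
basis function of the interior node $i$. We write $X$ for the space of functions
$v=\sum_iv_i\phi_i$ with $v_i\in\R^{n_P}$, and $\mathbf v=(v_i)$ for the
coefficient vector of $v$. Thus $\nabla v=\sum_iv_i\nabla\phi_i^\top$ takes
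values in $\R^{n_P\times2}$.

Let $\Q$ consist of the $2\times2$ Gauss points of all elements, and let $\Q_i$
consist of those in the four elements around node $i$. For functions on $\Q$, put
\[
 \ip fg=\frac{h^2}{4}\sum_{x\in\Q}f(x)\cdot g(x),\qquad \norm f=\ip ff^{1/2}.
\]
Here the dot and $|\cdot|$ denote the Euclidean (Frobenius) product and norm,
while $\norm{\cdot}_2$ is the matrix operator norm. The Gauss rule is exact up to
degree three in each variable, so for $v\in X$ the quantities $\norm v$ and
$\norm{\nabla v}$ are the $L^2(D)$ norms. Since $X\subset H_0^1(D)^{n_P}$, the
Poincar\'e inequality on the square gives
\begin{equation}\label{eq:poincare}
 \norm v\le\frac{L}{\pi\sqrt2}\norm{\nabla v}\qquad(v\in X).
\end{equation}
This is the sum over both directions of
$\pi^2\int_0^Lf^2\le L^2\int_0^L(f')^2$ for $f\in H_0^1(0,L)$
\cite[Theorem~257]{HLP}. Any Poincar\'e constant would give uniform bounds; its
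value matters only for matching the constants of~\cite{LOW}.

For a matrix field $B:\Q\to\R^{n_P\times n_P}$, define the mass and stiffness
matrices by
\[
 \mathbf v^\top\M\mathbf w=\ip wv,\qquad
 \mathbf v^\top\K_B\mathbf w=\ip{\kappa_0B\nabla w}{\nabla v}
 \qquad(v,w\in X).
\]
In this notation, \cite[Assumption~5.3]{LOW} reads as follows.

\begin{assumption}\label{ass:local}
We have $\K=\K_A$ and $\Kb=\K_I$, where $A$ is a field of symmetric matrices and
\[
 0<\nu_-\le\kappa_0(x)\le\nu_+,\qquad
 0\prec\alpha I\preceq A(x)\preceq\beta I\qquad(x\in\Q).
\]
\end{assumption}

By \eqref{eq:poincare}, $\K$ and $\Kb$ are then symmetric positive definite. In
the SG discretization, $A=I+\sum_{\ell\ge1}(\kappa_\ell/\kappa_0)G_\ell$ with
$(G_\ell)_{jk}=\E[\zeta_\ell\psi_j\psi_k]$, but we will not use this form. As
in~\cite{LOW}, set
\begin{equation}\label{eq:Omega}
 A_i=\frac1{|\Q_i|}\sum_{x\in\Q_i}A(x),\qquad
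 \Omega_h=\max_i\max_{x\in\Q_i}\frac{\norm{A(x)-A_i}_2}{h},\qquad
 q_h=\Lambda\Omega_h,
\end{equation}
where $\Lambda=L\sqrt{12\,\nu_+/\nu_-}$ is the constant written $C_Rc_*$ there.
The assertion of \cite[Theorem~5.7]{LOW} is
\begin{equation}\label{eq:original}
 V_h^{-2}H_0\preceq H\preceq U_h^2H_0,\qquad
 U_h=3\beta+q_h,\quad V_h=\frac3\alpha\Bigl(1+\frac{q_h}\alpha\Bigr),
\end{equation}
and \cite[Corollary~5.8]{LOW} is the resulting enclosure of the spectrum of
$P_W^{-1}J$. We prove both with each $3$ in \eqref{eq:original} replaced by $1$.

\section{Spectral bounds by Galerkin comparison}\label{sec:bounds}

\subsection{Two solutions with the same load}

The only calculation on the mesh is the following form of the Schur test,
combined with an elementwise mass bound in the manner of Wathen~\cite{Wat}.

\begin{lemma}[Nodal sums]\label{lem:sums}
Let $F_i$ be matrix fields with $\norm{F_i(x)}_2\le h\omega$ for $x\in\Q_i$.
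Then, for every $w\in X$,
\[
 \Bigl\lVert\sum_iF_iw_i\,\phi_i\Bigr\rVert\le3h\omega\norm w,\qquad
 \Bigl\lVert\sum_iF_iw_i\,\nabla\phi_i^\top\Bigr\rVert\le6\sqrt2\,\omega\norm w.
\]
\end{lemma}

\begin{proof}
Let $(\chi_i)$ be any of the three families $(\phi_i)$,
$(\frac h2\partial_1\phi_i)$, $(\frac h2\partial_2\phi_i)$. On an element with
vertex $i$, in local coordinates $(s,t)\in[0,1]^2$ placing $i$ at $(1,1)$, the
function $|\chi_i|$ is $st$, $t/2$ or $s/2$. In each case its mean is $1/4$, and
the functions of the four vertices add up to one. Hence $\sum_i|\chi_i|\le1$ and
$\ip{|\chi_i|}1=h^2$, and the Cauchy--Schwarz inequality at each Gauss point
gives
\[
 \Bigl\lVert\sum_iF_iw_i\chi_i\Bigr\rVert^2
 \le(h\omega)^2\sum_i|w_i|^2\ip{|\chi_i|}1
 =(h\omega)^2\,h^2\sum_i|w_i|^2.
\]
An affine function $p$ satisfies
$\int_0^h|p|^2=\frac h6\bigl(|p(0)|^2+|p(h)|^2+|p(0)+p(h)|^2\bigr)$. Dropping
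the last term and applying this in each variable, we get
$\int_T|w|^2\ge\frac{h^2}{36}\sum_{i\in T}|w_i|^2$ on each element $T$. Every
interior node is a vertex of four elements, so
$h^2\sum_i|w_i|^2\le9\norm w^2$. Thus
$\norm{\sum_iF_iw_i\chi_i}\le3h\omega\norm w$. The first family gives the first
claim, and the other two bound each of the two columns in the second claim by
$6\omega\norm w$.
\end{proof}

The next result is stated for a general pair of coefficients, so that it can be
applied to $A$ and $I$ in either order.

\begin{proposition}[Galerkin comparison]\label{prop:compare}
Let $B,C$ be matrix fields, with $B$ symmetric and $B\succeq\mu I$ for some
$\mu>0$. Suppose that there are constant matrices $S_i$ with
$\norm{C(x)-B(x)S_i}_2\le h\omega$ for $x\in\Q_i$. If $z,w\in X$ satisfy
$\K_B\mathbf z=\K_C\mathbf w$, then
\[
 \norm{z-B^{-1}Cw}\le\frac{\Lambda\omega}{\mu}\norm w.
\]
\end{proposition}

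\begin{proof}
Let $\tilde z=\sum_iS_iw_i\phi_i\in X$ and $F_i=C-BS_i$. Then
\begin{equation}\label{eq:defect}
 Cw-B\tilde z=\sum_iF_iw_i\,\phi_i,\qquad
 C\nabla w-B\nabla\tilde z=\sum_iF_iw_i\,\nabla\phi_i^\top
\end{equation}
are the two sums of Lemma~\ref{lem:sums}. Testing $\K_B\mathbf z=\K_C\mathbf w$
with $e=z-\tilde z$ gives
\[
 \mu\norm{\kappa_0^{1/2}\nabla e}^2
 \le\ip{\kappa_0B\nabla e}{\nabla e}
 =\ip{\kappa_0(C\nabla w-B\nabla\tilde z)}{\nabla e}
 \le6\sqrt{2\nu_+}\,\omega\norm w\,\norm{\kappa_0^{1/2}\nabla e}.
\]
Hence $\norm{\nabla e}\le6\sqrt{2\nu_+/\nu_-}\,(\omega/\mu)\norm w$. By
\eqref{eq:poincare} and the first identity in \eqref{eq:defect},
\[
 \norm{z-B^{-1}Cw}\le\norm e+\frac1\mu\norm{B\tilde z-Cw}
 \le\Bigl(\frac{6L}\pi\sqrt{\frac{\nu_+}{\nu_-}}+3h\Bigr)\frac\omega\mu\norm w.
\]
The factor in parentheses is at most $\Lambda$, because $h\le L/2$,
$\nu_+\ge\nu_-$ and $6/\pi+3/2<3.41<\sqrt{12}$.
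\end{proof}

\subsection{Uniform bounds}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:local},
\begin{equation}\label{eq:main}
 \widehat V_h^{-2}H_0\preceq H\preceq\widehat U_h^2H_0,\qquad
 \widehat U_h=\beta+q_h,\quad
 \widehat V_h=\frac1\alpha\Bigl(1+\frac{q_h}\alpha\Bigr).
\end{equation}
Equivalently,
$\widehat V_h^{-1}\norm{\Kb\mathbf v}_{\M^{-1}}\le\norm{\K\mathbf v}_{\M^{-1}}
\le\widehat U_h\norm{\Kb\mathbf v}_{\M^{-1}}$ for all $\mathbf v$, where
$\norm{\mathbf f}_{\M^{-1}}^2=\mathbf f^\top\M^{-1}\mathbf f$. In particular,
\eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Given a vector $\mathbf f$, define $y,\bar y\in X$ by
$\K\mathbf y=\Kb\bar{\mathbf y}=\mathbf f$. Then
\[
 \mathbf f^\top H^{-1}\mathbf f=\norm y^2,\qquad
 \mathbf f^\top H_0^{-1}\mathbf f=\norm{\bar y}^2.
\]
Apply Proposition~\ref{prop:compare} first with $(B,C,S_i)=(I,A,A_i)$, $\mu=1$,
$\omega=\Omega_h$, and then with $(B,C,S_i)=(A,I,A_i^{-1})$, $\mu=\alpha$,
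$\omega=\Omega_h/\alpha$. The second choice is admissible because
$A_i\succeq\alpha I$ and $I-AA_i^{-1}=(A_i-A)A_i^{-1}$. We obtain
\[
 \norm{\bar y-Ay}\le q_h\norm y,\qquad
 \norm{y-A^{-1}\bar y}\le\frac{q_h}{\alpha^2}\norm{\bar y}.
\]
Since $\alpha I\preceq A\preceq\beta I$ pointwise, it follows that
$\norm{\bar y}\le\widehat U_h\norm y$ and
$\norm y\le\widehat V_h\norm{\bar y}$. Thus
$\widehat U_h^{-2}H_0^{-1}\preceq H^{-1}\preceq\widehat V_h^2H_0^{-1}$.
Inversion reverses the order of positive definite matrices, and \eqref{eq:main}
follows.
\end{proof}

The active-set term is added as in \cite[Theorem~5.2]{LOW}.

\begin{corollary}\label{cor:uniform}
Consider a family of meshes and stochastic spaces that satisfies
Assumption~\ref{ass:local} with common constants $L,\nu_\pm,\alpha,\beta$, and
for which $\Omega_h\le\Omega$. Put $q=\Lambda\Omega$, $\widehat U=\beta+q$ and
$\widehat V=\alpha^{-1}(1+q/\alpha)$. Then, throughout the family and for all
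$\gamma>0$ and $\N\succeq0$,
\[
 \operatorname{spec}(P_W^{-1}J)\subset
 \bigl[\min\{\widehat V^{-2},1\},\ \max\{\widehat U^2,1\}\bigr].
\]
These endpoints do not involve $h$, $n_P$, $N_K$, $\gamma$ or the active set.
\end{corollary}

\begin{proof}
Each eigenvalue is a value of $\mathbf v^\top J\mathbf v/\mathbf v^\top P_W\mathbf v$.
By \eqref{eq:JP}, this quotient is a convex combination of $1$ and
$\mathbf v^\top H\mathbf v/\mathbf v^\top H_0\mathbf v$. The latter lies in
$[\widehat V^{-2},\widehat U^2]$ by Theorem~\ref{thm:main}, since $q_h\le q$.
\end{proof}

\subsection{Relation to the original proof}

The proof in~\cite{LOW} writes $\K=\mathsf D\Kb+R$ with
$\mathsf D=\operatorname{diag}(A_i)$. Lemma~5.4 there diagonalizes the
one-dimensional mass and stiffness matrices by sine vectors and computes the
diagonal of the element stiffness matrix. Lemma~5.5 bounds $R$ from the energy
norm to the $\M^{-1}$ norm. Lemma~5.6 bounds $\mathsf D$ and $\mathsf D^{-1}$ in
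the $\M^{-1}$ norm and proves an energy estimate in that norm for each of $\K$
and $\Kb$. The two sides of \eqref{eq:original} are then derived separately.

Both proofs freeze $A$ at the nodes, and both use a lower mass bound and an
inequality of Poincar\'e type. For $(B,C,S_i)=(I,A,A_i)$, the second sum in
\eqref{eq:defect} paired with $\kappa_0\nabla v$ equals
$\mathbf v^\top R^\top\mathbf w$, so Lemma~\ref{lem:sums} is our counterpart of
the bound on $R$. The saving lies in the rest of the argument. The coefficient
acts on a load only through $\mathsf D$, whose $\M^{-1}$ norm is estimated
in~\cite{LOW} by means of the condition number of $\M$. This step is the source
of the factor $3$. On a solution, $A$ acts pointwise, and
$\alpha\norm y\le\norm{Ay}\le\beta\norm y$ is immediate. The multiplier bounds
and the condition number of $\M$ are therefore not needed, and one test with $e$
replaces the two energy estimates. The sine vectors and the stiffness diagonal
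are not needed either.

\section{Examples}\label{sec:examples}

The proof is complete at this point. The first example shows that the new
constants can be attained, and the second shows that the uniform tensor mesh is
inessential.

\medskip\noindent\textbf{Example 1.}
Suppose that $A$ does not depend on $x$, and let $\alpha,\beta$ be its extreme
eigenvalues. Then $q_h=0$, and \eqref{eq:main} reads
$\alpha^2H_0\preceq H\preceq\beta^2H_0$. Both constants are sharp, since
$H_0^{-1}H=I\otimes A^2$ in this case. The first test problem of~\cite{LOW} is of
this type, with $\kappa=10+\xi_1+\xi_2+\xi_3$ and $|\xi_\ell|\le1$. There
$0.7\,I\preceq A\preceq1.3\,I$, so Corollary~\ref{cor:uniform} places the
spectrum of $P_W^{-1}J$ in $[0.49,1.69]$. The ratio of the endpoints is below
$3.45$. The ratio obtained from \eqref{eq:original} is $81$ times as large.

\medskip\noindent\textbf{Example 2.}
Let $D\subset\R^d$ be a polytope with Poincar\'e constant $C_P$. Use linear
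elements on any conforming simplicial mesh of maximal diameter $h$, with a
positive quadrature rule that has interior points and is exact for quadratics.
Let $\Q_i$ be the set of quadrature points in the support of $\phi_i$, and
replace the hypothesis of Lemma~\ref{lem:sums} by
$\norm{F_i}_2\,|\nabla\phi_i|\le\omega$ on $\Q_i$. On a simplex $T$ with vertex
$i$ we have $\phi_i\le1\le h|\nabla\phi_i|$, and
\[
 \int_T|w|^2=\frac{|T|}{(d+1)(d+2)}
 \Bigl(\sum_{i\in T}|w_i|^2+\Bigl|\sum_{i\in T}w_i\Bigr|^2\Bigr).
\]
Cauchy--Schwarz over the $d+1$ vertices therefore bounds the two sums of the
lemma by $c_dh\omega\norm w$ and $c_d\,\omega\norm w$, where
$c_d=(d+1)\sqrt{d+2}$. With these bounds and $C_P$ inserted in the proof of
Proposition~\ref{prop:compare}, Theorem~\ref{thm:main} holds with
\[
 q_h=c_d\Bigl(C_P\sqrt{\nu_+/\nu_-}+h\Bigr)
 \max_i\max_{x\in\Q_i}\norm{A(x)-A_i}_2\,|\nabla\phi_i(x)|.
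\]
If $A$ is uniformly Lipschitz, this quantity is bounded on every shape-regular
family of meshes, including locally refined ones.

\section{Conclusions}\label{sec:conclusion}

The uniform spectral bounds of Li, Onwunta and Wang follow from one comparison
estimate for Galerkin solutions with a common load, applied twice. The hypotheses
are unchanged, the constants are smaller, and the mesh enters only through an
elementwise inequality. As in~\cite{LOW}, the bounds concern the exact
current-set preconditioner $P_W$. They do not cover the cheaper approximation
used in the experiments of that paper, whose analysis remains a topic for further
work.

\end{document}
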